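# VT-MRF-SPF on Arbitrary Graphs: Error Bounds for All Cluster Sizes and a Sharp Bias Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ning (2024) bounded the local error of the variable target Markov random field scalable particle filter (VT-MRF-SPF). The bound requires almost constant transition densities, and the requirement tightens with the graph degree and the cluster size $b$. We remove these restrictions for arbitrary time-varying partitions. Let $\epsilon$ be the ratio of the lower to the upper bound on the transition densities, and let $\theta$ be the total interaction strength at a vertex. We prove that the bias caused by a cluster boundary decays exponentially in space and time when $\theta<\epsilon$, and that this can fail for every $\theta>\epsilon$. When $\theta<4\epsilon^2/(1+\epsilon)^2$, we reduce the sampling error bound from $e^{O(b^2)}/\sqrt N$ to $e^{O(b)}/\sqrt N$. We also show that the bias averaged over the data is governed by the $\ell^2$ norm of the interactions. On a complete graph with $n$ vertices and mean-field scaling, clusters of size one therefore achieve error $O(n^{-1/2}+N^{-1/2})$ uniformly in time.

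**Keywords:** Markov random fields, sequential Monte Carlo, time-varying partitions, dense graphs, decay of correlations.

## 1. Introduction

Subsection 1.1 reviews earlier work, Subsection 1.2 describes what is new, and Subsection 1.3 gives the plan of the paper.

### 1.1. Background and motivation

The ordinary particle filter collapses in high dimension (Bengtsson et al., 2008). One remedy replaces the predictive law by the product of its marginals over clusters, an idea that goes back to Boyen and Koller (1998). Rebeschini and van Handel (2015) proved dimension-free error bounds for the resulting block particle filter when the transition densities are nearly constant. Rebeschini and van Handel (2014) allowed slow temporal mixing with weak spatial interaction. Later work treats cyclically changing partitions (Bertoli and Bishop, 2014), factorial models (Rimella and Whiteley, 2022) and parameter learning (Ning and Ionides, 2023). The hypotheses or constants in these results depend on neighborhood sizes.

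Ning (2024) considered hidden spatiotemporal Markov random fields of varying dimension (HSTMRF-VD). Here targets enter and leave, the partition changes at every step, and the correction step couples the clusters. The main error bound, equation (36) of that paper, assumes

$$
\frac{\epsilon_d}{\epsilon_u}\frac{\epsilon_d'}{\epsilon_u'}\frac{\kappa_d}{\kappa_u}>1-\frac1{6(\Delta+\Delta^{\mathcal R})b}.\tag{1}
$$

The three fractions compare the lower and upper bounds on the transition, interaction and identifier factors. The numbers $\Delta$, $\Delta^{\mathcal R}$ and $b$ bound the sizes of neighborhoods, regions and clusters. Condition (1) forces $\epsilon_d/\epsilon_u>11/12$ and caps the cluster size for a given model. It also excludes nonvanishing interactions on large complete graphs, although complete graphs appear in that paper's experiments.

For mean-field models, factorized approximations have been justified over bounded time horizons (Rimella et al., 2025; Zhang et al., 2026). For processes without observations, Horváth and Keliger (2022) relate mean-field accuracy to $\ell^2$ norms of the weights. We seek time-uniform bounds that cover sparse and dense graphs together.

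### 1.2. Our contributions

We study the same filter recursions as Ning (2024), under a condition that involves no degree, region size or cluster size. It permits every ratio $\epsilon=\epsilon_d/\epsilon_u>0$.

Theorem 3.2 bounds the bias for each data sequence whenever $\theta<\epsilon$. Past cluster boundaries are discounted geometrically, whereas the earlier bound uses the nearest boundary in the entire history. Proposition 4.1 shows that the threshold is exact.

The other two theorems assume slightly more. Theorem 3.3 shows that averaging over the data replaces the $\ell^1$ norm of the interactions by their $\ell^2$ norm. The bias can therefore vanish as the degree grows, even if every vertex lies on a cluster boundary. Proposition 4.2 gives matching lower bounds. Theorem 3.4 gives the rate $N^{-1/2}$ for all cluster sizes and Polish state spaces, with an exponent linear in $b$.

We use Dobrushin's method in the forms developed by Föllmer (1982) and Rebeschini and van Handel (2014), and the computation tree of Rebeschini and van Handel (2015). We also use the contraction of Birkhoff (1957), applied to filtering by Atar and Zeitouni (1997). The main new tool is Proposition S1.5. It measures errors in $L^q$ with $q$ proportional to $b$, so that changes of measure of size $e^{O(b)}$ do not destroy a one-step contraction.

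### 1.3. Organization of the paper

Section 2 describes the model, Section 3 states the results, and Section 4 proves their sharpness. The supplement contains the preliminary proofs and the proofs of the main theorems.

## 2. Model description

We recall the model in Subsection 2.1 and place it on a fixed state space in Subsection 2.2.

### 2.1. Hidden spatiotemporal Markov random field of varying dimension

Let $V$ be a finite set divided into regions $R\in\mathcal R$. Each vertex has a Polish state space $\mathbb X^v$ with reference measure $\psi^v$. The identifier $K_t\subseteq V$ lists the targets present at time $t$. The initial identifier and state are deterministic.

Given the past, the next identifier has probabilities $\prod_Rp_t^R(k_t^R\mid k_{t-1},x_{t-1}^{k_{t-1}\cap R})$. The next state then has density

$$
\prod_{v\in k_t}f_t^v(x_{t-1}^v,x_t^v)\,\widetilde f_t^v\big(x_t^v,x_t^{N_t(v)}\big).\tag{2}
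$$

Here $N_t(v)\subseteq k_t$ is a neighborhood of any size. Each $f_t^v$ is a transition density, which ignores its first argument when $v$ is entering. The observation $Y_t$ has density $\prod_{v\in k_t}g_t^v(y_t^v\mid x_t^v)$. All factors may also depend on the identifiers. Since $Y_t$ is indexed by $K_t$, the *data* are the sequence $(K_t,Y_t)_{t\ge1}$.

### 2.2. Reduction to a fixed state space

The densities $f_t^v$ will be bounded below, so we may normalize each $\psi^v$ to be a probability measure. Give every absent target an independent dummy state with law $\psi^v$; that is, set $f_t^v=1$ for $v\notin k_t$. All states then lie in $\mathbb X=\prod_{v\in V}\mathbb X^v$. Put $\psi=\bigotimes_v\psi^v$ and

$$
\begin{aligned}
Q_t(z,dx)&=\prod_{v\in V}f_t^v(z^v,x^v)\,\psi(dx),\\
H_t(x)&=\sum_{v\in k_t}\log\Big(g_t^v(y_t^v\mid x^v)\,\widetilde f_t^v(x^v,x^{N_t(v)})\Big),\\
H_t^+(x)&=H_t(x)+\sum_R\log p_{t+1}^R(k_{t+1}^R\mid k_t,x^{k_t\cap R}).
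\end{aligned}
$$

## 3. Main results

Subsections 3.1–3.4 give the notation, the filters and the assumption. Subsections 3.5 and 3.6 bound the bias and the variance.

### 3.1. Graphical notations and distances

For a probability measure $\rho$, write $\rho^U$ for its marginal on $U$, and $\rho[L]=e^L\rho/\rho(e^L)$ for its *tilt* by $L$. We identify a measure with its $\psi$-density when it has one. Densities and conditional laws are always the everywhere-defined versions given by their integral formulas.

Let $\delta_vL$ be the supremum of $|L(x)-L(x')|$ over pairs differing only at $v$, and let $\delta L=(\delta_vL)_v$. For $u\ne v$, define

$$
\delta_{uv}L=\sup\big|L(a,c,z)-L(a',c,z)-L(a,c',z)+L(a',c',z)\big|,
$$

where the first two arguments are the coordinates at $u$ and $v$.

Fix $\beta>0$ and a pseudometric $d$ on $V$; the choice $d=0$ is allowed. For a nonnegative matrix $M$, put

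$$
|M|=\max_v\sum_uM_{vu},\qquad |M|_\beta=\max_v\sum_ue^{\beta d(v,u)}M_{vu},\qquad |M|_{(2)}=\max_v\Big(\sum_uM_{vu}^2\Big)^{1/2}.
$$

Let $\mathcal B_t$ be any partition of $k_t$ into clusters of size at most $b$, with absent targets added as singletons. Define

$$
\ell_t(v)=\inf\{d(v,u)+d(u,u'):u,u'\in k_t\text{ lie in different clusters}\},
$$

with $\inf\emptyset=\infty$. This function is 1-Lipschitz. For $v\in k_t$, it is the distance to the nearest target in another cluster.

For $J\subseteq V$, the local distances are

$$
\|\rho-\rho'\|_J=\sup_h|\rho(h)-\rho'(h)|,\qquad |||\rho-\rho'|||_J=\sup_h\big(\mathbb E|\rho(h)-\rho'(h)|^2\big)^{1/2},
$$

where $|h|\le1$ and $h$ depends only on $x^J$. We omit the subscript when all coordinates are included.

### 3.2. Problem formulation

Let $\mu_1=Q_1(x_0,\cdot)$. The filter $\pi_t$ satisfies

$$
\pi_t=\mu_t[H_t],\qquad \mu_{t+1}=\mu_t[H_t^+]Q_{t+1}.\tag{3}
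$$

By Bayes' formula, $\pi_t$ is the law of $X_t$ given $\mathcal Y_t=\sigma(K_s,Y_s:s\le t)$. Likewise, $\mu_t[H_t^+]$ is its law given $\mathcal Y_t^+=\mathcal Y_t\vee\sigma(K_{t+1})$. Theorems 3.2 and 3.4 use only the recursion (3), so they remain valid if (2) is not normalized.

### 3.3. Algorithm

Let $\mathsf B_t\rho=\bigotimes_{B\in\mathcal B_t}\rho^B$, and let $\mathsf S^N\rho$ be the empirical measure of $N$ independent draws from $\rho$. Starting from $\widetilde\mu_1=\mu_1$ and $\widehat\mu_1=\mathsf B_1\mathsf S^N\mu_1$, the cluster filter and the VT-MRF-SPF are

$$
\begin{aligned}
\widetilde\pi_t&=\widetilde\mu_t[H_t],&\widetilde\mu_{t+1}&=\mathsf B_{t+1}\big(\widetilde\mu_t[H_t^+]Q_{t+1}\big),\\
\widehat\pi_t&=\widehat\mu_t[H_t],&\widehat\mu_{t+1}&=\mathsf B_{t+1}\mathsf S^N\big(\widehat\mu_t[H_t^+]Q_{t+1}\big).
\end{aligned}\tag{4}
$$

These are the recursions $\mathsf C\mathsf B\mathsf P$ and $\mathsf C\mathsf B\mathsf S^N\mathsf P$ for which the theorems of Ning (2024) are stated, with the prediction normalized.

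The pseudocode in that paper weights each cluster separately, which differs from (4) when interactions cross clusters. The difference matters. Take two spins $\pm1$ in separate clusters, with $f=1$, $\widetilde f^1=\widetilde f^2=(1+cx^1x^2)^{1/2}$ for small $c>0$, constant $g^1$, and $g^2\propto1+x^2/2$, where superscripts index vertices. The first spin has mean $c/2$ under $\pi_1$, while the pseudocode's estimate converges to $0$. Since $\epsilon=1$, both the earlier error bound and ours tend to zero as $N\to\infty$. They must therefore be read as statements about (4).

### 3.4. Assumption

**Assumption 3.1.** There are $\epsilon\in(0,1]$, $\Gamma\ge1$ and symmetric nonnegative matrices $w_t$ with zero diagonal such that, for all $t$, all $u\ne v$ and $H\in\{H_t,H_t^+\}$:

1. $\inf f_t^v\ge\epsilon\sup f_t^v$;
2. $\delta_vH\le\log\Gamma$;
3. $\delta_{uv}H\le4(w_t)_{uv}$ and $|w_t|_\beta\le\theta<\epsilon$.

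The factor $4$ makes $w$ the absolute coupling matrix of an Ising model. Set

$$
\tau=\frac{1-\epsilon}{1+\epsilon},\qquad \sigma=\sup_t|w_t|_{(2)}.
$$

Theorems 3.3 and 3.4 also require

$$
\theta<(1-\tau^2)\epsilon=(1-\tau)^2.\tag{5}
$$

Throughout, $C$ denotes a constant depending only on $(\epsilon,\theta,\Gamma)$, which may change from line to line.

We now compare these conditions with (1). Under (1), $\tau<1/23$, so the right side of (5) exceeds $10/11$. The logarithmic oscillations of one interaction factor and one identifier factor sum to at most $2/(11(\Delta+\Delta^{\mathcal R})b)$. A factor contributes at most half its logarithmic oscillation to any entry of $w_t$. Counting factors gives $|w_t|\le\Delta/(11b)$ in general. It gives $|w_t|\le2/11$ when each $\widetilde f_t^v$ is a product of pair terms involving $v$.

Thus the earlier assumptions imply Assumption 3.1 and (5), for small $\beta$, for all pairwise models and whenever $\Delta\le10b$. We do not claim this implication for higher-order interactions with $\Delta>10b$. The extra factor $\Delta$ arises because $x^v$ also occurs in the factors $\widetilde f_t^u$ of its neighbors, which the one-site conditional laws in the earlier proof omit.

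### 3.5. Algorithmic bias bound

**Theorem 3.2.** *Fix data satisfying Assumption 3.1. Choose $\lambda\in(\tau,1)$ such that $\epsilon_\lambda=(\lambda-\tau)/(\lambda+\tau)>\theta$. For all partitions, all $T$ and all $J\subseteq V$,*

$$
\|\widetilde\pi_T-\pi_T\|_J\le\frac{\theta\,(\log\epsilon)^2}{2\epsilon(\epsilon-\theta)(\epsilon_\lambda-\theta)}\sum_{v\in J}\sum_{s=2}^T\lambda^{T-s}e^{-\beta\ell_s(v)}.\tag{6}
$$

Such a $\lambda$ exists because $\epsilon_\lambda\to\epsilon$ as $\lambda\uparrow1$. The bound depends on neither $b$ nor $\Gamma$, and $J$ may meet several clusters. For weak interactions and $\epsilon$ near one, its prefactor is of order $\theta(1-\epsilon)^2$.

On a complete graph no vertex is far from a cluster boundary. The next theorem shows that the contributions of its many neighbors cancel for typical data.

**Theorem 3.3.** *Let the data be generated by the model of Section 2. Suppose that Assumption 3.1 holds almost surely with deterministic $\epsilon,\Gamma,w_t$, and that (5) holds. For all partitions, possibly data-dependent, and all $T$ and $J$,*

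$$
\big(\mathbb E\|\widetilde\pi_T-\pi_T\|_J^2\big)^{1/2}\le C\operatorname{card}(J)\sqrt b\,\sigma.
$$

If the entries of $w_t$ are at most $\theta/\Delta$, then $\sigma\le\theta/\sqrt\Delta$. At fixed total interaction strength, a larger degree therefore improves the bound.

### 3.6. Algorithmic variance bound

**Theorem 3.4.** *Fix data satisfying Assumption 3.1 and (5). For all partitions chosen independently of the particles, and all $N$, $T$ and $J$,*

$$
|||\widehat\pi_T-\widetilde\pi_T|||_J\le C\operatorname{card}(J)\Big(\frac{\Gamma}{\epsilon^4}\Big)^b\sqrt{\frac bN}.\tag{7}
$$

*The same holds if the ancestors in (4) are drawn independently from a law within distance $N^{-1/2}$ of $\widehat\mu_t[H_t^+]$ in the norm $\|\cdot\|$.*

The total error $|||\widehat\pi_T-\pi_T|||_J$ is at most the sum of (6) and (7). As the assumptions do not involve $b$, the clusters may grow with $N$ in a fixed model.

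For clusters of size one, in the setting of Theorem 3.3, averaging over both data and particles gives

$$
\sup_T|||\widehat\pi_T-\pi_T|||_J\le C\operatorname{card}(J)\big(\sigma+N^{-1/2}\big).\tag{8}
$$

This filter is efficiently implementable. With $n=\operatorname{card}(V)$, inequality (S2) below shows that $k$ random-scan Gibbs updates sample $\widehat\mu_t[H_t^+]$ with error at most $2ne^{-k(1-\theta)/n}$. Each update can use rejection from the empirical marginal, with acceptance probability at least $\Gamma^{-2}$. A time step therefore needs $O(Nn\log(nN))$ expected evaluations of one-site differences of $H_t^+$.

## 4. Sharpness analysis

We first examine the threshold and then the size of the bias. Both examples have spins $\pm1$, uniform $\psi^v$, $k_t=V$, $f_1^v=1$, and $f_t^v(z,x)=1+\tau zx$ for $t\ge2$. We use Griffiths' inequalities (Kelly and Sherman, 1968): in a finite Ising model with nonnegative couplings and fields, expectations of products of spins are nonnegative and nondecreasing in every coupling and field.

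### 4.1. The threshold

**Proposition 4.1.** *Let $\epsilon\in(0,1)$, $\theta>\epsilon$ and $d=0$. There are models and data on $2n$ vertices satisfying Assumption 3.1, apart from $\theta<\epsilon$, with the following property. The partitions are trivial except at time $2$, yet for some $c>0$ and all large $T$,*

$$
\liminf_{n\to\infty}\|\widetilde\pi_T-\pi_T\|_{\{1\}}\ge c.
$$

*Hence (6) fails for every dimension-free prefactor and every $\lambda<1$.*

*Proof.* Let $V=\{1,\dots,n\}\cup\{1',\dots,n'\}$, and separate the two halves at time $2$. Up to additive constants, take $H_1=H_1^+=\theta\sum_vx^vx^{v'}$, $H_2=\sum_vx^{v'}$, and $H_t=0$ for $t\ge3$. Using the identifier probability of a single region, arrange that

$$
H_t^+=H_t+\frac\theta{2n}\Big(\sum_{v=1}^nx^v\Big)^2,\qquad t\ge2.
$$

By symmetry, spin $1$ has mean zero under the cluster filter.

In the exact model, condition on $\mathcal Y_T^+$ and sum out the primed spins. The unprimed paths on times $2,\dots,T$ have law $\nu^{\otimes n}$ tilted by the quadratic terms. Here $\nu$ is the law of a chain with kernel $f$ and positive initial mean. By the Gaussian integral, this tilted law is a mixture of the products $\nu[\theta m\cdot x]^{\otimes n}$ over $m\in\mathbb R^{T-1}$. The mixing density is proportional to $e^{n\Phi(m)}$, where

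$$
\Phi(m)=\log\nu(e^{\theta m\cdot x})-\frac\theta2\sum_tm_t^2 .
$$

As $n\to\infty$, $m$ concentrates near the compact set of maximizers of $\Phi$. At each maximizer, $m_t=\nu[\theta m\cdot x](x_t)$.

Let $|m|$ denote the coordinatewise absolute value. Expanding $\prod_t(\cosh\theta m_t+x_t\sinh\theta m_t)$ shows that $\Phi(|m|)\ge\Phi(m)$. The inequality is strict if $m$ has a negative coordinate, because $\nu(x_t)>0$. All maximizers therefore lie in $[0,1]^{T-1}$, and

$$
\liminf_n\mathbb E(X_T^1\mid\mathcal Y_T^+)\ge\liminf_n\mathbb E(X_T^1X_T^2\mid\mathcal Y_T^+).
$$

By Griffiths' inequalities, the right side can only decrease if we remove the initial field and keep the quadratic terms at the last $L$ times only. Let $\Phi_0$ be the corresponding function on $\mathbb R^L$. Its Hessian at zero is $\theta^2(\tau^{|s-t|})_{s,t}-\theta I$. The average row sum of $(\tau^{|s-t|})$ tends to $1/\epsilon$ as $L\to\infty$. We can therefore fix $L$ so that zero is not a maximizer.

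If $m$ maximizes $\Phi_0$, so does $|m|$. The fixed-point equation and Griffiths' inequalities give $|m_L|\ge\max_t\tau^{L-t}\tanh(\theta|m_t|)>0$. By compactness, $|m_L|\ge c_0>0$ at all maximizers. The limit inferior above is thus at least $c_0^2$ for every $T>L$, and one more prediction step proves the claim with $c=\tau c_0^2$. ∎

### 4.2. The size of the bias

**Proposition 4.2.** *Let $w$ be any symmetric nonnegative matrix with zero diagonal and $|w|\le\theta<\epsilon$, and let $v\in V$. There is a model satisfying Assumption 3.1, with $d=0$, $w_t=w$ and $\Gamma=e^2$, such that for clusters of size one*

$$
\max_y\|\widetilde\pi_2-\pi_2\|_{\{v\}}\ge\frac{\tau^2}4\sum_uw_{uv},\qquad
\big(\mathbb E\|\widetilde\pi_2-\pi_2\|_{\{v\}}^2\big)^{1/2}\ge\frac{\tau^2}4\Big(\sum_uw_{uv}^2\Big)^{1/2}.
$$

Thus $\sigma$ is the correct order in (8), and Theorem 3.3 needs the average over the data.

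*Proof.* Let $X_1$ be an unobserved zero-field Ising model with couplings $w$. At time $2$ there is no interaction. Each $u\ne v$ emits a spin $Y^u$ with conditional mean $X_2^u/2$, and $Y^v$ is uninformative. Then $\widetilde\pi_2^v$ is uniform, so the bias equals $|\mathbb E(X_2^v\mid Y)|$.

If all $Y^u=1$, delete the edges not incident to $v$. Griffiths' inequalities show that the bias is at least $\tau\tanh\big(\frac\tau2\sum_u\tanh w_{uv}\big)$. The first claim follows from $\tanh r\ge3r/4$ on $[0,1]$.

Next put $Z=\sum_uw_{uv}Y^u$ and $\sigma_v^2=\sum_uw_{uv}^2$. Since $\mathbb EX_1^uX_1^v\ge\tanh w_{uv}$, we have $\mathbb EX_2^vZ\ge3\tau^2\sigma_v^2/8$. The covariance bound of Lemma S1.2 and $1-\theta>\tau$ give

$$
\mathbb EZ^2\le\sigma_v^2\Big(1+\frac{\tau^2}{4(1-\theta)}\Big)\le\frac54\sigma_v^2.
$$

The Cauchy–Schwarz inequality gives the second claim. ∎

It remains open whether Theorems 3.3 and 3.4 extend to $(1-\tau^2)\epsilon\le\theta<\epsilon$. For the values of $\epsilon$ allowed by (1), this interval has relative length below $0.2\%$.

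## References

- Atar, R. and Zeitouni, O. (1997). Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.* 33.
- Bengtsson, T., Bickel, P. and Li, B. (2008). Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. *IMS Collections* 2.
- Bertoli, F. and Bishop, A. N. (2014). Adaptively blocked particle filtering with spatial smoothing in large-scale dynamic random fields. arXiv:1406.0136.
- Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85.
- Boyen, X. and Koller, D. (1998). Tractable inference for complex stochastic processes. *Proc. UAI*.
- Föllmer, H. (1982). A covariance estimate for Gibbs measures. *J. Funct. Anal.* 46.
- Horváth, I. and Keliger, D. (2022). Accuracy criterion for mean field approximations of Markov processes on hypergraphs. arXiv:2201.02041.
- Kelly, D. G. and Sherman, S. (1968). General Griffiths' inequalities on correlations in Ising ferromagnets. *J. Math. Phys.* 9.
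- Külske, C. (2003). Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Comm. Math. Phys.* 239.
- Ning, N. (2024). VT-MRF-SPF: Variable target Markov random field scalable particle filter. arXiv:2404.18857.
- Ning, N. and Ionides, E. L. (2023). Iterated block particle filter for high-dimensional parameter learning: Beating the curse of dimensionality. *J. Mach. Learn. Res.* 24.
- Rebeschini, P. and van Handel, R. (2014). Comparison theorems for Gibbs measures. *J. Stat. Phys.* 157.
- Rebeschini, P. and van Handel, R. (2015). Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25.
- Rimella, L. and Whiteley, N. (2022). Exploiting locality in high-dimensional factorial hidden Markov models. *J. Mach. Learn. Res.* 23.
- Rimella, L., Whiteley, N., Jewell, C., Fearnhead, P. and Whitehouse, M. (2025). Scalable calibration of individual-based epidemic models through categorical approximations. arXiv:2501.03950.
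- Zhang, J., Sun, Z., Chen, Y. and Yau, S.-T. (2026). Solving arbitrarily high-dimensional nonlinear filtering problem in real time via mean-field approximation. arXiv:2612.38861.

# Supplementary material

## S1. Preliminary proofs

All functions below are bounded and measurable. Call a positive function $F$ *flat* if $\inf F\ge\epsilon\sup F$. A flat probability density takes values in $[\epsilon,\epsilon^{-1}]$. Every measure $(\rho Q_t)^U$, and each of its conditional laws, has a density that is flat in each coordinate separately.

We begin with one-site estimates. Part (b) is an integral form of Birkhoff's contraction.

**Lemma S1.1.** *Let $\nu$ be a probability measure and $\xi$ a function. Put $\bar\nu=\int_0^1\nu[r\xi]^{\otimes2}dr$.*

*(a) For each $\chi$ there is a measure $\kappa\le\frac12\operatorname{osc}(\chi)\bar\nu$, of mass at most $\frac14\operatorname{osc}(\chi)$, such that*

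$$
|\nu[\xi](\chi)-\nu(\chi)|\le\iint|\xi(a)-\xi(a')|\,d\kappa.
$$

*(b) If $F,F'$ are flat, then $\|\nu[\log F]-\nu[\log F']\|\le2\tau$. Moreover, there is a measure $\kappa\le2\tau\epsilon^{-4}\bar\nu$, of mass at most $\tau$, such that*

$$
\Big|\log\frac{\nu[\xi](F)}{\nu[\xi](F')}-\log\frac{\nu(F)}{\nu(F')}\Big|\le\iint|\xi(a)-\xi(a')|\,d\kappa.
$$

*(c) We have $\|\nu[\xi]-\nu\|\le2\nu(|e^\xi-1|)$.*

*Proof.* Let $R,R'$ be independent and identically distributed in $[l,h]$, with mean $c$. By Jensen's inequality,

$$
\tfrac12\mathbb E|R-R'|=\int_l^h\mathbb P(R>s)\mathbb P(R\le s)\,ds\le\frac{(h-c)(c-l)}{h-l}\le\frac{h-l}4.\tag{S1}
$$

(a) The derivative of $\nu[r\xi](\chi)$ in $r$ is the covariance

$$
\tfrac12\iint(\chi(a)-\chi(a'))(\xi(a)-\xi(a'))\,d\nu[r\xi]^{\otimes2}.
$$

Take $\kappa=\frac12|\chi(a)-\chi(a')|\bar\nu$ and apply (S1).

(b) Let $\nu_r=\nu[r\xi+\log F']$ and $R_r=d\nu[r\xi+\log F]/d\nu_r$. Under $\nu_r$, the function $R_r$ has mean one and lies in an interval $[l,h]$ with $h\le l/\epsilon^2$. Since $(h-1)(1-l)\le(\sqrt h-\sqrt l)^2$, the first bound in (S1) is at most $\tau$. As $\mathbb E|R-1|\le\mathbb E|R-R'|$, the total variation claim follows.

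The derivative of $\log(\nu[r\xi](F)/\nu[r\xi](F'))$ is $\operatorname{Cov}_{\nu_r}(R_r,\xi)$. We may therefore take $\kappa=\frac12\int_0^1|R_r(a)-R_r(a')|\nu_r^{\otimes2}dr$. Its domination follows from $h-l\le4\tau/\epsilon^2$ and $\nu_r\le\nu[r\xi]/\epsilon$.

(c) If $|\chi|\le1$ and $c=\nu[\xi](\chi)$, then $c-\nu(\chi)=\nu((e^\xi-1)(\chi-c))$. ∎

The next lemma is a Dobrushin comparison in which whole chains are updated at once. It follows the Markov chain method of Rebeschini and van Handel (2014).

A *strand system* consists of a finite set of nodes, partitioned into ordered *strands*, and a law

$$
\rho=\gamma\Big[L+\sum\log f_{ij}(x^i,x^j)\Big].
$$

Here $\gamma$ is a product probability measure, the sum runs over consecutive nodes of each strand, and every $f_{ij}$ is flat. We require $\delta_{ij}L\le4M_{ij}$ for $i\ne j$, with $M$ symmetric and nonnegative. We also require $L$ to be *additive along strands*: $\delta_{ij}L=0$ for distinct nodes of one strand. Put $A_{ij}=\tau^k$ if $i,j$ are $k\ge0$ steps apart on one strand, and $A_{ij}=0$ otherwise.

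**Lemma S1.2.** *Suppose $|M||A|<1$, and let $D=\sum_{k\ge0}(MA)^k$. Every $h$ has a decomposition $h-\rho(h)=\sum_S\chi_S$ over strands such that*

$$
\rho(\chi_S\mid x^{S^c})=0,\qquad \delta_i\chi_S\le(D\,\delta h)_i\quad(i\in S).
$$

*If $\phi$ is additive along strands, both $|\rho[\phi](h)-\rho(h)|$ and $|\operatorname{Cov}_\rho(\phi,h)|$ are at most $\frac14\delta\phi\cdot AD\,\delta h$.*

*Proof.* **Step 1.** Consider a single strand, so that $\phi=\sum_i\phi_i(x^i)$. Under $\rho[r\phi]$, the coordinates read outwards from $i$ form two Markov chains that are independent given $x^i$. By Lemma S1.1(b), any two rows of one of their transition kernels can be coupled with disagreement probability at most $\tau$.

It follows that $\operatorname{osc}\rho[r\phi](h\mid x^i)\le(A\,\delta h)_i$. Hence $|\operatorname{Cov}_{\rho[r\phi]}(\phi_i,h)|\le\frac14\delta_i\phi\,(A\,\delta h)_i$. Summing over $i$ and integrating over $r$ gives

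$$
|\rho[\phi](h)-\rho(h)|\le\tfrac14\delta\phi\cdot A\,\delta h.
$$

**Step 2.** Let $\mathsf G_Sh=\rho(h\mid x^{S^c})$, and let $\mathsf G$ be the average of these operators over the $n$ strands. Changing $x^j$, for $j\notin S$, tilts the conditional law on $S$ by an additive function whose oscillation at $i$ is at most $4M_{ji}$. By Step 1,

$$
\delta_j\mathsf G_Sh\le\delta_jh+\sum_{i,k\in S}M_{ji}A_{ik}\delta_kh.
$$

For $j\in S$, the left side vanishes. Therefore

$$
\delta(\mathsf Gh)\le\big(I-n^{-1}(I-MA)\big)\delta h.\tag{S2}
$$

Since $\mathsf G$ preserves $\rho$, the series $U=n^{-1}\sum_{k\ge0}(\mathsf G^kh-\rho(h))$ converges uniformly, and $\delta U\le D\,\delta h$. The functions $\chi_S=U-\mathsf G_SU$ give the decomposition.

**Step 3.** Apply Step 1 to $\chi_S$ conditionally on $x^{S^c}$, integrate against $\rho[\phi]$, and sum over $S$. This proves the comparison bound. For the covariance, replace $\phi$ by $r\phi$, divide by $r$, and let $r\downarrow0$. ∎

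Now take every strand to be a single node. For $|M|<1$, let $\mathcal G(M)$ be the class of laws $\gamma[L]$ with $\delta_{uv}L\le4M_{uv}$. Then $A=I$ and $D=(I-M)^{-1}$. This class is preserved by one-site tilts and by conditioning on coordinates. Restricting $M$ to fewer coordinates only decreases $D$.

Fix a vertex $v$ and points $a,a'\in\mathbb X^v$. For $z\in\mathbb X^{V\setminus v}$ and $s\in[0,1]$, write

$$
L_s(z)=sL(a,z)+(1-s)L(a',z),\qquad \nabla L(z)=L(a,z)-L(a',z).
$$

For every probability measure $\nu$ on $\mathbb X^{V\setminus v}$, differentiation in $s$ gives

$$
\log\frac{\nu(e^{L(a,\cdot)})}{\nu(e^{L(a',\cdot)})}=\int_0^1\nu[L_s](\nabla L)\,ds.\tag{S3}
$$

If $\rho=\gamma[L]\in\mathcal G(M)$, then $\rho_s:=\gamma^{V\setminus v}[L_s]$ belongs to $\mathcal G(M)$, and $\delta_u\nabla L\le4M_{uv}$.

**Lemma S1.3.** *Let $\rho\in\mathcal G(M)$, $Q=Q_t$, and let $u,v\in U\subseteq V$ be distinct. For all $\phi,h$ and $q\ge2$:*

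*(a) $\delta_v\log\big((\rho[\phi]Q)^U/(\rho Q)^U\big)\le\tau(D\,\delta\phi)_v$;*

*(b) $\delta_{uv}\log(\rho Q)^U\le4\tau^2(MD)_{uv}$;*

*(c) $\|h-\rho(h)\|_{L^q(\rho)}\le c\sqrt q\,(1-|M|)^{-1}\|\delta h\|_{\ell^2}$, with $c$ universal.*

*Proof.* Let $\xi=\log(d\rho[\phi]^v/d\rho^v)$. By (S3),

$$
\xi(a)-\xi(a')=\int_0^1\big\{\rho_s[\phi_s](\nabla\phi)+\rho_s[\phi_s](\nabla L)-\rho_s(\nabla L)\big\}ds.
$$

Lemma S1.2 then gives

$$
\operatorname{osc}\xi\le\delta_v\phi+(MD\,\delta\phi)_v=(D\,\delta\phi)_v.\tag{S4}
$$

(a) Fix the new coordinates in $U\setminus v$ and absorb their transition factors into $\rho$ as one-site tilts. Apply (S4) and then Lemma S1.1(b).

(b) Absorb the factors from $U\setminus\{u,v\}$ in the same way. The conditional laws given two values of the old coordinate $u$ differ by a tilt with oscillation vector at most $4M_{\cdot u}$. By (S4), the log-density of the $(u,v)$-marginal has mixed difference at most $4(DM)_{vu}$. By Lemma S1.1(b), applying $f_t^u$ multiplies this bound by $\tau$, and so does applying $f_t^v$.

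(c) We use the martingale argument of Külske (2003). Reveal the coordinates one at a time. Given the earlier coordinates, Lemma S1.2 shows that the conditional mean of $h$ varies with $x^v$ by at most $\delta_vh+(MD\,\delta h)_v=(D\,\delta h)_v$. Apply the Azuma–Hoeffding inequality and $\|D\|_{\ell^2\to\ell^2}\le(1-|M|)^{-1}$. ∎

**Lemma S1.4.** *(a) Let $\nu$ have a bounded log-density, and let $v\in B\in\mathcal B_t$. Then*

$$
\delta_v\log(\mathsf B_t\nu/\nu)\le\sum_{u\notin B}\delta_{uv}\log\nu.
$$

*(b) Suppose Assumption 3.1 and (5) hold, so that $\lambda_0:=\tau/(1-\sqrt\theta)<1$. Define $M_1=w_1$ and $M_{t+1}=w_{t+1}+\tau^2M_t(I-M_t)^{-1}$. Then $|M_t|\le\sqrt\theta$ and $|M_t|_{(2)}\le C\sigma$. For all partitions and $H\in\{H_t,H_t^+\}$, both $\mu_t[H]$ and $\widetilde\mu_t[H]$ belong to $\mathcal G(M_t)$.*

*Proof.* (a) The ratio $\nu^B(a,z^{B\setminus v})/\nu^B(a',z^{B\setminus v})$ is a weighted average of $\nu(a,z)/\nu(a',z)$ over $z^{V\setminus B}$. The logarithm of the latter ratio varies by at most the stated sum.

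(b) By induction,

$$
|M_{t+1}|\le\theta+\frac{\tau^2\sqrt\theta}{1-\sqrt\theta}\le\sqrt\theta,\qquad |M_{t+1}|_{(2)}\le\sigma+\tau\lambda_0|M_t|_{(2)}.
$$

The second inequality uses $MD=DM$ and $|DM|_{(2)}\le|D|\,|M|_{(2)}$. Membership in $\mathcal G(M_t)$ follows inductively from Lemma S1.3(b), with $U$ equal to $V$ or to a cluster. ∎

We now prove the stability result behind Theorems 3.3 and 3.4. The data may be random, but the partitions and the quantities in Assumption 3.1 are deterministic. Let $\eta_t$ be random probability measures on $\mathbb X$, and put

$$
\bar\eta_1=\mu_1,\qquad \bar\eta_{t+1}=\mathsf B_{t+1}\big(\eta_t[H_t^+]Q_{t+1}\big).
$$

Let $\mathcal F_t$ be a $\sigma$-field with respect to which $\bar\eta_t$ and all the data are measurable. For a union $S$ of clusters of $\mathcal B_t$, write $\eta_{t,S}=\bar\eta_t^S\otimes\eta_t^{V\setminus S}$.

Set $\Gamma_1=\Gamma/\epsilon^3$. An $\mathcal F_t$-measurable random function $W$ is *admissible* if $\max_u\delta_uW\le\log\Gamma_1$ and $|W-H|\le b\log\Gamma_1$ for $H=H_t$ or for $H=H_t^+$.

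**Proposition S1.5.** *Under Assumption 3.1 and (5), there is $C_0=C_0(\epsilon,\theta,\Gamma)\ge2$ with the following property. Let $q=C_0b$, and suppose that*

$$
\|\eta_t[W](\chi)-\eta_{t,S}[W](\chi)\|_{L^q}\le\omega\tag{S5}
$$

*for all $t$, all unions $S$ of at most two clusters, all admissible $W$, and all $\mathcal F_t$-measurable $\chi$ with $|\chi|\le1$. Then, for every data-dependent function $h$ of $x^J$ with $|h|\le1$,*

$$
\|\eta_T[H_T](h)-\widetilde\pi_T(h)\|_{L^q}\le C\operatorname{card}(J)\,\omega.
$$

*Proof.* Let $\phi_t=\log(\bar\eta_t/\widetilde\mu_t)$. It is a sum of functions of single clusters, and $\delta_u\phi_t\le2\log(1/\epsilon)$. Define

$$
d_t=\sup\|\phi_t(x)-\phi_t(x')\|_{L^q},
$$

where the supremum is over deterministic pairs differing at one vertex. Note that $d_1=0$.

Suppose a random measure $\kappa$ has mass at most $c$ and satisfies $\kappa\le cK\gamma$, where $c$, $K$ and the probability measure $\gamma$ are deterministic. For any random function $F$, Hölder's inequality gives $\kappa(|F|)^q\le c^qK\gamma(|F|^q)$. Hence

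$$
\|\kappa(|F|)\|_{L^q}\le cK^{1/q}\sup_z\|F(z)\|_{L^q}.\tag{S6}
$$

No independence between $\kappa$ and $F$ is needed. In each use below, $K\le e^{C_1b}$ with $C_1=C_1(\epsilon,\theta,\Gamma)$. Put $\varrho=e^{C_1b/q}$. We drop the time index from $\eta$, $\bar\eta$, $\phi$ and $M$.

**Step 1.** Let $I=V$ and $\zeta=\phi$, or let $I=V\setminus v$ and $\zeta=\phi_s$ with deterministic $s,a,a'$. Suppose $W$ is admissible, depends only on $x^I$, and satisfies $\bar\eta[W]^I=\rho[\zeta]$, where $\rho\in\mathcal G(M)$ is determined by the data. Let $h$ be a data-dependent function of $x^I$ with deterministic bounds $\delta_uh\le c_u$. We claim that

$$
\|\eta[W](h)-\rho(h)\|_{L^q}\le\Big(\omega+\frac{\varrho d_t}4\Big)\frac{\sum_uc_u}{1-\sqrt\theta}.\tag{S7}
$$

Use Lemma S1.2 to write $h-\rho(h)=\sum_u\chi_u$. Since $\chi_u$ has conditional mean zero, $|\chi_u|\le\delta_u\chi_u\le(Dc)_u$. Let $S$ be the union of the cluster containing $u$ and the cluster meeting $V\setminus I$, if there is one. By (S5), replacing $\eta[W](\chi_u)$ with $\eta_S[W](\chi_u)$ costs at most $\omega(Dc)_u$ in $L^q$.

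The measures $\eta_S[W]$ and $\bar\eta[W]$ have the same conditional law of $x^S$ given $x^{V\setminus S}$. Its density is at most $(\Gamma_1/\epsilon)^{2b}$. In particular, the conditional law of $x^u$ given $x^{I\setminus u}$ under $\eta_S[W]$ is that of $\rho[\zeta]$.

Apply Lemma S1.1(a) conditionally on $x^{I\setminus u}$ and integrate. This bounds $|\eta_S[W](\chi_u)|$ by the integral of $|\zeta(x)-\zeta(x')|$, over pairs differing at $u$, against a measure of mass at most $(Dc)_u/4$.

The integrand depends only on $x^{S\cap I}$ and $x'^u$. The one-site conditional densities of $\rho[r\zeta]$, for $0\le r\le1$, are bounded by $C$. So the marginal of the integrating measure on these coordinates has density at most $e^{C_1b}(Dc)_u/4$. By (S6),

$$
\|\eta_S[W](\chi_u)\|_{L^q}\le\varrho d_t(Dc)_u/4.
$$

Summing over $u$ proves (S7).

**Step 2.** Fix $x,x'$ differing only at $v$. Let $B$ and $B'$ be the clusters containing $v$ at times $t$ and $t+1$. Define

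$$
W(z)=H_t^+(z)+\sum_{u\in B'\setminus v}\log f_{t+1}^u(z^u,x^u),
$$

and let $F(z)=f_{t+1}^v(z^v,x^v)$ and $F'(z)=f_{t+1}^v(z^v,x'^v)$. The function $W$ is admissible. With $L=\log\widetilde\mu_t+W$, Lemma S1.4 gives $\rho:=\psi[L]\in\mathcal G(M)$. By the definitions,

$$
\phi_{t+1}(x)-\phi_{t+1}(x')=\log\frac{\eta[W](F)}{\eta[W](F')}-\log\frac{\rho(F)}{\rho(F')}.
$$

Since $F,F'\in[\epsilon,\epsilon^{-1}]$, replacing $\eta$ with $\eta_B$ costs at most $C\omega$. The $v$-marginals of $\eta_B[W]$ and $\rho$ have log-densities with oscillation at most $\log(\Gamma/\epsilon)$. Let $\xi$ be the difference of these log-densities. Lemma S1.1(b) and (S6) yield

$$
\|\phi_{t+1}(x)-\phi_{t+1}(x')\|_{L^q}\le C\omega+\tau\varrho\sup_{a,a'}\|\xi(a)-\xi(a')\|_{L^q}.\tag{S8}
$$

**Step 3.** Fix $a,a'$. Put $\Lambda(a,z)=\log\bar\eta(a\mid z)+W(a,z)$, where $\bar\eta(\cdot\mid z)$ is the conditional density at $v$. Then $\nabla\Lambda=\nabla\phi+\nabla L$, so (S3) gives

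$$
\xi(a)-\xi(a')=\int_0^1\big\{\eta_B[\Lambda_s](\nabla\phi)+\eta_B[\Lambda_s](\nabla L)-\rho_s(\nabla L)\big\}ds.
$$

The function $\Lambda_s$ is admissible, because

$$
\delta_u\Lambda_s\le\log\Gamma+3\log(1/\epsilon),\qquad |\Lambda_s-H_t^+|\le\log\Gamma+b\log(1/\epsilon).
$$

Moreover, $\bar\eta[\Lambda_s]^{V\setminus v}$ has density proportional to $\exp((\log\bar\eta)_s+W_s)$, so it equals $\rho_s[\phi_s]$.

The function $\nabla\phi$ depends only on the coordinates in $B\setminus v$. Their density under $\eta_B[\Lambda_s]$ is at most $(\Gamma_1/\epsilon)^b$. By (S6), the first term of the integrand has norm at most $\varrho d_t$.

For the other two terms, $|\nabla L|\le\log(\Gamma/\epsilon)$, so (S5) replaces $\eta_B$ with $\eta$ at cost $C\omega$. We then apply (S7) with $c_u=4M_{uv}$. Altogether,

$$
\|\xi(a)-\xi(a')\|_{L^q}\le C\omega+\varrho d_t+\varrho d_t\frac{\sqrt\theta}{1-\sqrt\theta}=C\omega+\frac{\varrho d_t}{1-\sqrt\theta}.
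$$

**Step 4.** Substitution into (S8) gives $d_{t+1}\le\lambda_0\varrho^2d_t+C\omega$. Choose $C_0$ so large that $\lambda_0e^{2C_1/C_0}\le(1+\lambda_0)/2$. Then $d_t\le C\omega$ for all $t$. Finally, apply (S7) at time $T$ with $I=V$, $W=H_T$, $\rho=\widetilde\pi_T$ and $c=2\cdot\mathbf 1_J$. ∎

## S2. Proofs of the main theorems

We prove Theorems 3.2, 3.3 and 3.4 in turn.

### S2.1. Proof of Theorem 3.2

**Step 1.** We represent $\widetilde\mu_t$ as the law of the top layer of a strand system $\mathcal T_t$. Let $\mathcal T_1$ be one copy of $V$ with law $\mu_1$. To construct $\mathcal T_{t+1}$, take an independent copy of $\mathcal T_t$ for each $B\in\mathcal B_{t+1}$, tilted by $H_t^+$ on its top layer. Add a new top copy of $V$. Draw its coordinate $v\in B$ using $f_{t+1}^v$ from top coordinate $v$ of the copy indexed by $B$. By (4), the new top layer has law $\widetilde\mu_{t+1}$.

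Each node has at most one transition link upwards and one downwards, so the links form strands. A strand meets each copy of $V$ at most once, so the sum of the terms $H^+$ is additive along strands. Each node belongs to exactly one copy of $V$. Measuring distances between nodes by their vertices in $V$, we obtain

$$
|M|_\beta\le\theta,\qquad |A|_\beta\le\frac{1+\tau}{1-\tau}=\frac1\epsilon,
$$

whatever the partitions. These bounds persist if the top layer is tilted by $H_t^+$ or $H_t$, and by one-site functions.

**Step 2.** For $s\ge2$, put $\nu_s=\widetilde\mu_{s-1}[H_{s-1}^+]Q_s$ and $\zeta_s=\log(\widetilde\mu_s/\nu_s)$. Fix $x,x'$ and $u\ne v$. Let $\rho$ be $\mathcal T_{s-1}$ tilted on its top layer by $H_{s-1}^++\sum_j\log f_s^j(\cdot,x^j)$. Put $\phi_j=\log(f_s^j(\cdot,x'^j)/f_s^j(\cdot,x^j))$.

The mixed difference of $\log\nu_s$ obtained by changing $x^u$ to $x'^u$ and $x^v$ to $x'^v$ equals

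$$
\int_0^1\!\!\int_0^1\operatorname{Cov}_{\rho[r\phi_u+r'\phi_v]}(\phi_u,\phi_v)\,dr\,dr'.
$$

Since $\operatorname{osc}\phi_j\le2\log(1/\epsilon)$, Lemma S1.2 gives $\delta_{uv}\log\nu_s\le(\log\epsilon)^2(AD)_{uv}$, where $u,v$ denote top nodes. This mixed difference vanishes unless $u,v\in k_s$.

Distinct top nodes lie on distinct strands, so $(AD)_{uv}=(AMAD)_{uv}$. Weighted row norms are submultiplicative, so $|AMAD|_\beta\le\theta/(\epsilon(\epsilon-\theta))$. Lemma S1.4(a) now gives

$$
\delta_v\zeta_s\le\frac{\theta(\log\epsilon)^2}{\epsilon(\epsilon-\theta)}e^{-\beta\ell_s(v)}.\tag{S9}
$$

**Step 3.** Construct $\mathcal T_T$ with the trivial partitions $\{V\}$, and tilt its top layer by $H_T$. This strand system has nodes $(s,v)$ and top marginal $\pi_T$. Since $\nu_s[\zeta_s]=\widetilde\mu_s$, a further tilt by $\sum_{s=2}^T\zeta_s(x_s)$ changes the top marginal to $\widetilde\pi_T$. This tilt is additive along strands. As $AD$ is symmetric, Lemma S1.2 yields

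$$
\|\widetilde\pi_T-\pi_T\|_J\le\frac12\sum_{v\in J}\sum_{s=2}^T\sum_u(AD)_{(T,v),(s,u)}\,\delta_u\zeta_s.
$$

With weights $\lambda^{-|t-s|}e^{\beta d(v,u)}$, the row norms of $A$ and $M$ are at most $1/\epsilon_\lambda$ and $\theta$. That of $AD$ is therefore at most $1/(\epsilon_\lambda-\theta)$. Inserting (S9) and using $\ell_s(u)\ge\ell_s(v)-d(v,u)$ proves (6). ∎

### S2.2. Proof of Theorem 3.3

We first treat clusters of size one, whose cluster filter we denote by $\mu_t^\circ,\pi_t^\circ$. We apply Proposition S1.5 with $\eta_t=\mu_t$, $q=C_0$, and $\mathcal F_t$ generated by all the data. Then $\bar\eta_t=\bigotimes_v\mu_t^v$. Steps 1–3 verify (S5) with $\omega=C\sigma$. This is trivial for $t=1$, so let $t\ge2$.

**Step 1.** Let $\alpha=\mu_{t-1}[H_{t-1}^+]=\psi[L]$, which belongs to $\mathcal G(M_{t-1})$. Put $\Theta_v(z)=\|\alpha(\cdot\mid z^{V\setminus v})-\alpha^v\|$. We claim that

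$$
\|\Theta_v\|_{L^q(\alpha)}\le C\sigma.\tag{S10}
$$

Fix $o\in\mathbb X^v$. Define $U_a(z)=L(a,z)-L(o,z)$, $\bar U(a)=\alpha(U_a)$ and $\nu=\psi^v[\bar U]$. Since $\delta_uU_a\le4(M_{t-1})_{uv}$, we have $|U_a-\bar U(a)|\le4$. Lemmas S1.3(c) and S1.4(b) also give $\|U_a-\bar U(a)\|_{L^q(\alpha)}\le C\sigma$.

The conditional law $\alpha(\cdot\mid z)$ is the tilt of $\nu$ by $a\mapsto U_a(z)-\bar U(a)$. By Lemma S1.1(c),

$$
\|\alpha(\cdot\mid z)-\nu\|\le C\int|U_a(z)-\bar U(a)|\,\nu(da).
$$

By Minkowski's inequality, the right side has $L^q(\alpha)$ norm at most $C\sigma$. Averaging over $z$ shows that $\|\alpha^v-\nu\|\le C\sigma$ as well, and (S10) follows.

**Step 2.** For $U\subseteq V$, put $\alpha_{U,x}=\alpha[\sum_{u\in U}\log f_t^u(\cdot,x^u)]$. Suppose $v\notin U$ and $\operatorname{card}(V\setminus U)\le2$. Then

$$
\mu_t(x^v\mid x^U)=\alpha_{U,x}\big(f_t^v(\cdot,x^v)\big).
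$$

This tilt leaves the conditional law at $v$ unchanged, and $\alpha_{U,x}\le\epsilon^{-2}\alpha_{V,x}$. Hence

$$
|\mu_t(x^v\mid x^U)-\mu_t^v(x^v)|\le\epsilon^{-3}\alpha_{V,x}(\Theta_v).
$$

The factors $\widetilde f_t^u$ in (2) do not involve $X_{t-1}$. Therefore $\alpha_{V,X_t}$ is the law of $X_{t-1}$ given $\mathcal Y_{t-1}^+$ and $X_t$, while $\alpha$ is its law given $\mathcal Y_{t-1}^+$. Conditional Jensen's inequality and (S10) give

$$
\|\mu_t(X_t^v\mid X_t^U)-\mu_t^v(X_t^v)\|_{L^q}\le C\sigma.\tag{S11}
$$

**Step 3.** Let $\operatorname{card}(S)\le2$ and $R=d\eta_{t,S}/d\mu_t$. By the chain rule, $R$ is a product of at most two ratios $\mu_t^v(x^v)/\mu_t(x^v\mid x^U)$ of the kind just considered. All these densities lie in $[\epsilon,\epsilon^{-1}]$, so (S11) gives $\|R(X_t)-1\|_{L^q}\le C\sigma$.

For admissible $W$ and $|\chi|\le1$, Lemma S1.1(c) yields

$$
|\eta_{t,S}[W](\chi)-\mu_t[W](\chi)|\le2\mu_t[W](|R-1|)\le2\Gamma_1^2\,\mu_t[H](|R-1|).
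$$

The last integral is the conditional expectation of $|R(X_t)-1|$ given $\mathcal Y_t$ or $\mathcal Y_t^+$. Its $L^q$ norm is at most $C\sigma$, which proves (S5).

In Proposition S1.5, take $h$ to be the sign of the difference of the $J$-marginal densities. We obtain

$$
\big(\mathbb E\|\pi_T-\pi_T^\circ\|_J^2\big)^{1/2}\le C\operatorname{card}(J)\,\sigma.
$$

**Step 4.** For general partitions, we compare $\widetilde\pi_T$ with $\pi_T^\circ$ for fixed data. Put $\phi_t=\log(\widetilde\mu_t/\mu_t^\circ)$ and $\nu=\mathsf B_{t+1}(\mu_t^\circ[H_t^+]Q_{t+1})$. Lemma S1.3(a) gives

$$
\delta_v\log(\widetilde\mu_{t+1}/\nu)\le\lambda_0\max_u\delta_u\phi_t.
$$

The measure $\mu_{t+1}^\circ$ is the product of the one-site marginals of $\nu$. For $v\in B\in\mathcal B_{t+1}$, Lemmas S1.3(b) and S1.4 and the Cauchy–Schwarz inequality give

$$
\delta_v\log(\nu/\mu_{t+1}^\circ)\le4\tau^2\sum_{u\in B\setminus v}\big(M_t(I-M_t)^{-1}\big)_{uv}\le C\sqrt b\,\sigma.
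$$

Since $\phi_1=0$ and $\lambda_0<1$, it follows that $\max_v\delta_v\phi_T\le C\sqrt b\,\sigma$. Lemma S1.2 then gives $\|\widetilde\pi_T-\pi_T^\circ\|_J\le C\operatorname{card}(J)\sqrt b\,\sigma$. The triangle inequality completes the proof. ∎

### S2.3. Proof of Theorem 3.4

We apply Proposition S1.5 with $\eta_t=\widehat\mu_t$, where $\mathcal F_t$ is generated by the sampling steps before time $t$. Given $\mathcal F_t$, the particles $X^{(1)},\dots,X^{(N)}$ at time $t$ are independent with a common law $m=\alpha Q_t$. In both versions of the theorem, $\|m^B-\bar\eta_t^B\|\le N^{-1/2}$ for every cluster $B$.

**Step 1.** Fix $B$. Let $\mathcal F'$ be generated by $\mathcal F_t$ and the particle coordinates outside $B$. We claim that every $\mathcal F'$-measurable function $F$ on $\mathbb X^B$ with $|F|\le1$ satisfies

$$
\|\eta_t^B(F)-\bar\eta_t^B(F)\|_{L^q}\le C\epsilon^{-b}\sqrt{q/N}.\tag{S12}
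$$

Let $\bar m=N^{-1}\sum_im(\cdot\mid X^{(i),V\setminus B})$. Given $\mathcal F'$, the variables $X^{(i),B}$ are independent and $F$ is fixed. Hoeffding's inequality gives $\|\eta_t^B(F)-\bar m(F)\|_{L^q}\le C\sqrt{q/N}$.

Given $\mathcal F_t$, the density $\bar m(x)$ at a fixed point is an average of independent variables in $[0,\epsilon^{-b}]$ with mean $m^B(x)$. Hoeffding's and Minkowski's inequalities bound the $L^q$ norm of $\int|\bar m-m^B|\,d\psi^B$ by $C\epsilon^{-b}\sqrt{q/N}$. Adding $\|m^B-\bar\eta_t^B\|$ proves (S12).

**Step 2.** Let $\nu$ be any $\mathcal F'$-measurable probability measure on $\mathbb X^{V\setminus B}$, and let $W,\chi$ be as in (S5). Put

$$
c=(\bar\eta_t^B\otimes\nu)[W](\chi),\qquad G(x)=\int e^{W(x,z)}\nu(dz),
$$

$$
F(x)=\frac1{\inf G}\int(\chi(x,z)-c)\,e^{W(x,z)}\nu(dz).
$$

Then $F$ is $\mathcal F'$-measurable, $\bar\eta_t^B(F)=0$, and $|F|\le2\Gamma_1^b$. Moreover,

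$$
|(\eta_t^B\otimes\nu)[W](\chi)-c|\le|\eta_t^B(F)|.
$$

By (S12), replacing the empirical factor $\eta_t^B$ with $\bar\eta_t^B$ costs at most $C(\Gamma_1/\epsilon)^b\sqrt{q/N}$ in $L^q$.

**Step 3.** The measure $\eta_t$ is a product over clusters, so at most two such replacements turn it into $\eta_{t,S}$. Thus (S5) holds with $\omega=C(\Gamma/\epsilon^4)^b\sqrt{q/N}$. Since $q=C_0b\ge2$, Proposition S1.5 gives (7). ∎
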